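# A short proof of the Greenberg-Pierskalla characterizations of the solution set in quasiconvex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Suzuki and Kuroiwa described the set of minimizers of an upper semicontinuous, essentially quasiconvex function over a convex set in six ways, using the Greenberg-Pierskalla subdifferential. Their proof combines two invariance theorems with an optimality condition derived from a theorem of Penot.

We give a short, self-contained proof of all six descriptions, for problems whose feasible set meets the domain of the objective. It rests on one observation: unless the solutions are also unconstrained minimizers, every subgradient at a relative interior point of the solution set is constant on that set as a linear function. The proof uses no optimality condition and no normal cone. Once a relative interior point is given, it does not use convexity of the feasible set either.

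**Keywords** quasiconvex programming · solution set · Greenberg-Pierskalla subdifferential · relative interior

## 1 Introduction

One solution of an optimization problem often determines all the others. For convex programs, Mangasarian [6] made this precise: the subdifferential of the objective does not vary over the relative interior of the solution set, and the set can be recovered from subgradients and a known solution. Burke and Ferris [1] gave related descriptions.

For quasiconvex programs, a natural tool is the subdifferential of Greenberg and Pierskalla [3]. Penot [7] used it to express optimality conditions. Suzuki and Kuroiwa [11, Theorem 8] then extended Mangasarian's six descriptions to upper semicontinuous (usc), essentially quasiconvex objectives. Later work removes essential quasiconvexity by passing to the Martínez-Legaz subdifferential [12], treats continuously differentiable objectives through normalized gradients [4], and develops conditions of Karush-Kuhn-Tucker type [10].

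This paper gives a simpler proof of [11, Theorem 8]. The original proof treats two tasks separately. It compares the subdifferentials at different solutions through normal cones to the solution set. It also finds subgradients orthogonal to differences of solutions, through normal cones to the feasible set and Penot's theorem. We show that one inequality performs both tasks. Outside a trivial case, *every* subgradient at a relative interior solution has the required orthogonality, so no optimality condition is needed to select one.

Section 2 fixes the notation and proves the one classical fact that we need. Section 3 establishes the invariance property, and Section 4 deduces the characterizations. Section 5 compares the argument with earlier ones.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For $A\subset\mathbb{R}^n$, $\operatorname{cl}A$ is its closure and $\operatorname{ri}A$ is its interior relative to its affine hull.

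Let $f:\mathbb{R}^n\to[-\infty,\infty]$ and $\operatorname{dom}f=\{x\mid f(x)<\infty\}$. The function $f$ is *usc* if all sets $\{x\mid f(x)<\beta\}$ are open. It is *quasiconvex* if all sets $\{x\mid f(x)\le\beta\}$ are convex, in which case the sets $\{x\mid f(x)<\beta\}$ are convex too. It is *essentially quasiconvex* if it is quasiconvex and satisfies

> (E) every local minimizer of $f$ on $\mathbb{R}^n$ that lies in $\operatorname{dom}f$ is a global minimizer.

The Greenberg-Pierskalla subdifferential [3] is
$$\partial^{GP}f(x)=\{v\in\mathbb{R}^n\mid f(z)\ge f(x)\text{ whenever }\langle v,z\rangle\ge\langle v,x\rangle\}.$$

We consider the minimization of $f$ over a set $F\subset\mathbb{R}^n$, and put
$$\alpha=\inf_{y\in F}f(y),\qquad S=\{x\in F\mid f(x)=\alpha\},\qquad L=\{z\in\mathbb{R}^n\mid f(z)<\alpha\}.$$
Throughout, we assume that $F$ meets $\operatorname{dom}f$, that is, $\alpha<\infty$. This is automatic when $f$ is real-valued and $F$ is nonempty. For extended-valued $f$, the characterizations are false without it (Example 1).

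Taking the contrapositive in the definition of $\partial^{GP}f$ gives, for every $x\in S$,
$$v\in\partial^{GP}f(x)\iff\langle v,z\rangle<\langle v,x\rangle\ \text{ for all }z\in L. \tag{1}$$

The next lemma is the textbook separation of a point from an open convex set (see [9, Section 11]). For completeness we include a version of the usual least-norm proof.

**Lemma 1** *If $C\subset\mathbb{R}^n$ is nonempty, open and convex, and $p\notin C$, then some $v\in\mathbb{R}^n$ satisfies $\langle v,z\rangle<\langle v,p\rangle$ for all $z\in C$.*

*Proof* The cone $K=\{t(p-z)\mid t>0,\ z\in C\}$ is open and convex, and $0\notin K$. Openness gives $K+\operatorname{cl}K=K+K\subset K$. Fix $a\in K$, and let $v$ be a point of least norm in the closed set $a+\operatorname{cl}K\subset K$. Then $v\ne0$. For $k\in K$ and $t>0$, the point $v+tk$ lies in the same closed set, so $\|v+tk\|^2\ge\|v\|^2$. Letting $t\downarrow0$ gives $\langle v,k\rangle\ge0$. The inequality is strict because $K$ is open and $v\neq0$. ∎

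## 3 An invariance property

**Theorem 1** *Suppose that $f$ satisfies* (E), *$L\ne\emptyset$ and $x_0\in\operatorname{ri}S$. Then, for every $v\in\partial^{GP}f(x_0)$ and every $x\in S$,*
$$\langle v,x\rangle=\langle v,x_0\rangle\qquad\text{and}\qquad v\in\partial^{GP}f(x).$$

*Proof* Since $L\neq\emptyset$, no point of $S$ minimizes $f$ on $\mathbb{R}^n$. By (E), none does so locally, which means that $S\subset\operatorname{cl}L$. Passing to the closure in (1), we obtain
$$\langle v,y-x_0\rangle\le0\quad\text{for all }y\in S. \tag{2}$$
As $x_0\in\operatorname{ri}S$, both points $y=x_0\pm\varepsilon(x-x_0)$ lie in $S$ for small $\varepsilon>0$. Hence $\langle v,x\rangle=\langle v,x_0\rangle$. The right-hand side of (1) is therefore the same at $x$ and at $x_0$, so $v\in\partial^{GP}f(x)$. ∎

If $L=\emptyset$, then (1) gives $\partial^{GP}f(x)=\mathbb{R}^n$ for all $x\in S$. Thus (E) implies in both cases that $\partial^{GP}f$ is constant on $\operatorname{ri}S$. This recovers [11, Theorem 6].

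## 4 Characterizations of the solution set

For convex $F$, the following statement is [11, Theorem 8].

**Theorem 2** *Let $f$ be usc and essentially quasiconvex, and let $F$ be any set meeting $\operatorname{dom}f$. If $\bar x\in S$ and $x_0\in\operatorname{ri}S$, then $S$ equals each of the sets*
$$
\begin{aligned}
S_1&=\{x\in F\mid \exists v\in\partial^{GP}f(\bar x)\cap\partial^{GP}f(x):\ \langle v,x-\bar x\rangle=0\},\\
S_2&=\{x\in F\mid \exists v\in\partial^{GP}f(\bar x)\cap\partial^{GP}f(x):\ \langle v,x-\bar x\rangle\le0\},\\
S_3&=\{x\in F\mid \partial^{GP}f(x_0)\subset\partial^{GP}f(x),\ \exists v\in\partial^{GP}f(x_0):\ \langle v,x-x_0\rangle=0\},\\
S_4&=\{x\in F\mid \partial^{GP}f(x_0)\subset\partial^{GP}f(x),\ \exists v\in\partial^{GP}f(x_0):\ \langle v,x-x_0\rangle\le0\},\\
S_5&=\{x\in F\mid \exists v\in\partial^{GP}f(x):\ \langle v,x-\bar x\rangle=0\},\\
S_6&=\{x\in F\mid \exists v\in\partial^{GP}f(x):\ \langle v,x-\bar x\rangle\le0\}.
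\end{aligned}
$$

*Proof* If $x$ lies in some $S_i$, there are $v\in\partial^{GP}f(x)$ and $s\in\{\bar x,x_0\}$ with $\langle v,s\rangle\ge\langle v,x\rangle$. Then $\alpha=f(s)\ge f(x)$, so $x\in S$.

Conversely, let $x\in S$. If $L=\emptyset$, the subdifferentials at $x$, $\bar x$ and $x_0$ all equal $\mathbb{R}^n$, and $v=0$ places $x$ in every $S_i$. Otherwise $L$ is a nonempty open convex set that does not contain $x_0$, so Lemma 1 and (1) provide some $v\in\partial^{GP}f(x_0)$. By Theorem 1,
$$v\in\partial^{GP}f(x_0)\subset\partial^{GP}f(\bar x)\cap\partial^{GP}f(x),\qquad\langle v,x\rangle=\langle v,x_0\rangle=\langle v,\bar x\rangle .$$
Again $x$ lies in every $S_i$. ∎

For convex $F$, nothing is lost by using $x_0$ to treat the four sets that do not mention it. In that case $S$ is convex, so $\operatorname{ri}S$ is nonempty whenever $S$ is [9, Theorem 6.2].

The proof also shows exactly what quasiconvexity and semicontinuity contribute.

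**Corollary 1** *Let $f$ satisfy* (E), *let $F$ be any set meeting $\operatorname{dom}f$, and let $\bar x\in S$ and $x_0\in\operatorname{ri}S$. Then $S=S_1=\dots=S_6$ if and only if $\partial^{GP}f(x_0)\ne\emptyset$.*

*Proof* In the proof of Theorem 2, quasiconvexity and upper semicontinuity served only to produce an element of $\partial^{GP}f(x_0)$. Conversely, $x_0\in S_3$ requires such an element. ∎

Our first example explains the standing assumption $\alpha<\infty$.

**Example 1** On $\mathbb{R}$, let $f(x)=0$ for $x<0$ and $f(x)=\infty$ for $x\ge0$. This function is usc and essentially quasiconvex. For $F=[1,2]$ we have $S=F$, and $\partial^{GP}f(x)=(0,\infty)$ on $F$. Taking $\bar x=1$ gives $S_5=\{1\}\ne S$.

In the second example the characterizations hold, although the optimality condition used in [11] fails at every solution. That condition is
$$0\in\partial^{GP}f(x)+N_F(x), \tag{3}$$
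where $N_F(x)=\{w\mid\langle w,y-x\rangle\le0\text{ for all }y\in F\}$ is the normal cone.

**Example 2** On $\mathbb{R}^3$, let $F=\{x\mid x_1\ge x_2^2\}$ and
$$f(x)=\begin{cases}x_1+x_2&\text{if }x_1\le0\text{ and }x_2\le0,\\ \infty&\text{otherwise.}\end{cases}$$
Both $F$ and $f$ are convex, so (E) holds, but $f$ is not usc. Here $\alpha=0$, $S=\{0\}\times\{0\}\times\mathbb{R}$ and $L=\operatorname{dom}f\setminus S$. For $x\in S$,
$$\partial^{GP}f(x)=(0,\infty)\times(0,\infty)\times\{0\},\qquad N_F(x)=(-\infty,0]\times\{0\}\times\{0\}.$$
The second coordinate shows that (3) fails. Nevertheless, Corollary 1 gives $S=S_1=\dots=S_6$ for all $\bar x,x_0\in S$.

## 5 Comparisons

We begin with convex programming. Write $\partial f$ for the subdifferential of convex analysis. In [11, Corollary 1], two of Mangasarian's six characterizations [6] are recovered under the assumption $L\neq\emptyset$. Under the same assumption, Theorem 1 yields all six.

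**Corollary 2** *Let $f:\mathbb{R}^n\to\mathbb{R}$ and $F$ be convex, and suppose that $L\ne\emptyset$, $\bar x\in S$ and $x_0\in\operatorname{ri}S$. Then the conclusion of Theorem 2 holds with $\partial f$ in place of $\partial^{GP}f$.*

*Proof* Since $\partial f(x)\subset\partial^{GP}f(x)$, the first paragraph of the proof of Theorem 2 shows that the six sets lie in $S$. Now let $x\in S$ and $v\in\partial f(x_0)$. By Theorem 1, $\langle v,x\rangle=\langle v,x_0\rangle$, so for all $z\in\mathbb{R}^n$,
$$f(z)\ge f(x_0)+\langle v,z-x_0\rangle=f(x)+\langle v,z-x\rangle .$$
Hence $\partial f(x_0)\subset\partial f(x)$. The same conclusions hold for $\bar x$. Since $\partial f(x_0)\neq\emptyset$ [9, Theorem 23.4], $x$ lies in all six sets. ∎

Next we compare the two proofs of Theorem 2. The easy inclusions $S_i\subset S$ are proved here as in [11]. For the reverse inclusions, [11] takes four steps:

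1. It derives (3) on $S$ from Penot's theorem [7], which separates $F$ from $L$ ([11, Theorem 7]).
2. It proves $\partial^{GP}f(x_0)\subset\partial^{GP}f(x)$ by means of the cone $N_S(x_0)$ ([11, Theorems 4 and 5]).
3. It applies (3) at the midpoint of $x$ and $\bar x$ to get $S\subset S_1$.
4. It applies (3) at $x_0$ and prolongs a segment to get $S\subset S_3$.

Here Theorem 1 replaces steps 2 to 4, and step 1 shrinks to the known fact that $\partial^{GP}f(x_0)\neq\emptyset$ (see [8] for the basic theory of this subdifferential). By Corollary 1, the conclusion itself implies that fact. The saving is in the structure of the argument, since the separation theorems behind the two proofs are equivalent. For convex $F$ one could also apply Lemma 1 to $L-F$ and obtain one subgradient common to all solutions. That would still leave step 2, and our proof of step 2 makes the detour unnecessary.

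The ingredients of Theorem 1 have earlier sources. Working from a relative interior solution is Mangasarian's idea [6]. A linear function maximized at a relative interior point of a convex set is constant there by the classical maximum principle [9, Theorem 32.1]. The passage from (1) to (2) is the local nonsatiation argument of consumer theory [5, Chapter 3], and a related condition on local minimizers is used for normal cone operators in [2]. Most closely, for essentially quasiconvex $f$ and convex $F$, the equality in Theorem 1 can be extracted by combining [11, Theorem 5(i)] with the proof of [11, Theorem 4], although it is not used there to prove the characterizations. Our contribution is to derive it directly and to observe that it makes the optimality condition unnecessary.

Finally, the characterizations in [12] (see also the account in [4, Section 4]) and those in [4] use other first-order objects and cover objectives that fail (E). Theorem 2 does not subsume them.

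## 6 Conclusion

For a usc essentially quasiconvex objective with $\alpha<\infty$, the strict level set $L$ is either empty or contains the solution set in its closure. In the second case, every Greenberg-Pierskalla subgradient at a relative interior solution is constant on the solution set, and the six characterizations of Suzuki and Kuroiwa follow together. Given such a solution, the argument applies to an arbitrary feasible set, and it requires of the objective only property (E) and one subgradient at that point.

## References

1. Burke, J. V., Ferris, M. C.: Characterization of solution sets of convex programs. Oper. Res. Lett. 10, 57–60 (1991)
2. De Pascale, L., Pegon, P.: The quasi-convex Rockafellar theorem. arXiv:2610.20542 (2026)
3. Greenberg, H. J., Pierskalla, W. P.: Quasi-conjugate functions and surrogate duality. Cah. Cent. Étud. Rech. Opér. 15, 437–448 (1973)
4. Ivanov, V. I.: Characterizations of solution sets of Fréchet differentiable problems with quasiconvex objective function. arXiv:1805.03847 (2018)
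5. Mas-Colell, A., Whinston, M. D., Green, J. R.: Microeconomic Theory. Oxford University Press, New York (1995)
6. Mangasarian, O. L.: A simple characterization of solution sets of convex programs. Oper. Res. Lett. 7, 21–26 (1988)
7. Penot, J. P.: Characterization of solution sets of quasiconvex programs. J. Optim. Theory Appl. 117, 627–636 (2003)
8. Penot, J. P., Zălinescu, C.: Elements of quasiconvex subdifferential calculus. J. Convex Anal. 7, 243–269 (2000)
9. Rockafellar, R. T.: Convex Analysis. Princeton University Press, Princeton (1970)
10. Suzuki, S.: Karush-Kuhn-Tucker type optimality condition for quasiconvex programming in terms of Greenberg-Pierskalla subdifferential. J. Global Optim. 79, 191–202 (2021)
11. Suzuki, S., Kuroiwa, D.: Characterizations of the solution set for quasiconvex programming in terms of Greenberg-Pierskalla subdifferential. J. Global Optim. 62, 431–441 (2015)
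12. Suzuki, S., Kuroiwa, D.: Characterizations of the solution set for non-essentially quasiconvex programming. Optim. Lett. 11, 1699–1712 (2017)
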